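# A Short Convergence Proof for a Primal-Dual Active-Set Algorithm for Bilaterally Constrained Total Variation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short, self-contained proof of the local superlinear convergence theorem of Krishnan, Pham and Yip for their primal-dual active-set iteration. The setting is theirs: a discrete total variation problem with bilateral constraints, a fixed positive smoothing parameter and a positive definite quadratic term. Near the solution, each step makes the error in the image orthogonal to the error in the multiplier. One energy inequality then shows both that the step is well defined and that the convergence is locally quadratic. The proof needs no semi-smooth calculus, block elimination or general convergence theorem for Newton-type methods. Strict complementarity is not assumed.

## 1 Introduction

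Total variation (TV) models for deblurring and for segmentation often require the unknown image to lie between two bounds. Krishnan, Pham and Yip [7] designed one algorithm, called BCGM, for both tasks. Their main theorem [7, Theorem 2] states that the underlying quasi-Newton iteration converges locally superlinearly. Our purpose is to prove this theorem more simply.

### 1.1 The Bilaterally Constrained Total Variation Model

An image is a vector $u\in\mathbb R^N$, with pixels indexed by $i$. Let $\nabla:\mathbb R^N\to(\mathbb R^2)^N$ be the discrete gradient and let $\operatorname{div}=-\nabla^T$. Only the linearity of $\nabla$ will be used. For $y\in\mathbb R^2$, put $|y|_\epsilon=\sqrt{|y|^2+\epsilon}$. The problem is

$$
\min_{l\le u\le h} J(u),\qquad J(u)=\frac12\langle Au,u\rangle+\langle b,u\rangle+\beta\sum_i|(\nabla u)_i|_\epsilon, \tag{1}
$$

where $A=K^TK+\alpha I$. As in the convergence analysis of [7], we assume throughout that

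$$
\epsilon>0,\qquad \beta>0,\qquad l\le h,\qquad A\text{ is positive definite}. \tag{2}
$$

To deblur an image $f$, one takes $K$ to be the blurring matrix and $b=-K^Tf$. The convex two-phase Mumford-Shah model used in [7], with the two intensities held fixed, has $K=0$, $\alpha>0$ and $[l,h]=[0,1]$.

### 1.2 Earlier Convergence Results

Chan, Golub and Mulet [2] introduced the primal-dual Newton method for unconstrained TV problems, together with a symmetrization of its linear system. Hintermüller, Ito and Kunisch [4] identified the primal-dual active-set strategy as a semi-smooth Newton method. The iteration of [7] combines the two. Hintermüller and Stadler [5] proved local superlinear convergence of a related TV method without bounds on the image.

The proof in [7] invokes two theorems of Sun and Han [11] on non-smooth quasi-Newton methods and checks their hypotheses in five lemmas. It establishes semi-smoothness, describes all limiting Jacobians at the solution, and shows that each is non-singular by reducing a $7\times7$ block system. It then estimates the effect of the symmetrization, obtains linear convergence, and improves this to superlinear convergence.

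General quadratic convergence theorems were given by Kojima and Shindo [6] for piecewise smooth equations and by Qi and Sun [9] for strongly semi-smooth equations, so a quadratic rate is to be expected here. To apply them, one must again prove the non-singularity of a family of Jacobians, and then account for the symmetrization. Recently, Roubal [10] proved a quadratic one-step estimate for another Newton method on a box, using bounds on the inverses of all principal submatrices of the Jacobian.

In this paper, we replace the family of Jacobians by a single cone, which does not depend on the active sets. Near the solution, this cone contains both the error after a step and the null space of the linear system for the step. On the cone, the first block row of the system already controls all the variables. Consequently, only a smooth function has to be linearized, and Taylor's formula finishes the proof.

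The simplification lies in this arrangement, and the ingredients have precedents. The fact that the pieces selected near a solution are also valid at the solution underlies [6] and the finite termination theorem of Fischer and Kanzow [3]. Pairing the primal error with the multiplier error is a standard device for monotone problems. Papadopoulos and Hintermüller [8, Lemma 5.1] use it for active-set iterates, and Bartels and Kaltenbach [1, Proposition 2.1] use a similar integration by parts to prove injectivity of a Newton-type derivative for TV. The observation that the symmetrization has no effect at the solution is used in [5, 7].

Section 2 states the optimality system and the iteration. Section 3 proves the theorem and then treats the BCGM algorithm with its line search.

## 2 The Primal-dual Active-set Iteration

### 2.1 The Primal-dual Problem

Let $x=(p,u,\lambda)\in(\mathbb R^2)^N\times\mathbb R^N\times\mathbb R^N$ and fix $c>0$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The symbol $|\nabla u|_\epsilon$ denotes multiplication by $|(\nabla u)_i|_\epsilon$ at each pixel. The smoothed optimality system [7, Eq. (16)–(18)] is $F=(F_1,F_2,F_3)=0$, where

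$$
\begin{aligned}
F_1(x)&=|\nabla u|_\epsilon\,p-\nabla u,\\
F_2(x)&=Au-\beta\operatorname{div}p+b-\lambda,\\
F_3(x)&=\lambda-\min\{0,\lambda-c(u-h)\}-\max\{0,\lambda-c(u-l)\}.
\end{aligned}
$$

Put $w=u-\lambda/c$, and let $\Pi$ be the componentwise projection onto $[l,h]$. Since $\Pi w=w+\min\{0,h-w\}+\max\{0,l-w\}$, we have

$$
F_3(x)=c\,(u-\Pi w). \tag{3}
$$

**Proposition 1** *Under (2), $F$ has exactly one zero $x^*=(p^*,u^*,\lambda^*)$, and $u^*$ is the solution of (1).*

**Proof:** The equations $F_1=F_2=0$ say that $p=\nabla u/|\nabla u|_\epsilon$ and $\lambda=J'(u)$. By (3), the remaining equation is then $u=\Pi(u-J'(u)/c)$. This is the necessary and sufficient condition for $u$ to minimize the smooth convex function $J$ on the box. The box is compact and $J$ is strictly convex, so there is exactly one such $u$. $\square$

### 2.2 The Active-set Step

At a point $x$, the active and inactive sets of [7] are

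$$
\mathcal A_l=\{i:w_i<l\},\qquad \mathcal A_h=\{i:w_i>h\},\qquad \mathcal I=\{i:l\le w_i\le h\}.
$$

Let $P$ be the diagonal matrix with entries $1$ on $\mathcal I$ and $0$ elsewhere. Let $H=H(x)$ be the block diagonal matrix with $2\times2$ blocks

$$
H_i=I-\frac{p_i(\nabla u)_i^T}{|(\nabla u)_i|_\epsilon}.
$$

For a direction $z=(q,v,\mu)$, differentiation gives

$$
F_1'(x)z=|\nabla u|_\epsilon\,q-H\nabla v .
$$

The method replaces $H$ by $\frac12(H+H^T)$ on the inactive part $Pv$ of $v$. Thus it replaces $F_1'(x)$ by the linear map

$$
L_xz=F_1'(x)z+\tfrac12(H-H^T)\nabla Pv. \tag{4}
$$

The next iterate $x^+=(p^+,u^+,\lambda^+)$ is defined by the square linear system

$$
L_x(x^+-x)=-F_1(x), \tag{5}
$$

$$
F_2(x^+)=0, \tag{6}
$$

$$
\lambda^+=0\ \text{ on }\mathcal I,\qquad u^+=l\ \text{ on }\mathcal A_l,\qquad u^+=h\ \text{ on }\mathcal A_h. \tag{7}
$$

This is exactly the quasi-Newton iteration [7, Eq. (34)], written in terms of the new iterate. Its first block row is (5). Its next three block rows are (6), because $F_2$ is affine. Its last three are (7).

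## 3 Convergence Analysis

In this section, we prove that the iteration (5)–(7) converges locally quadratically to $x^*$. The argument takes place on the cone

$$
T=\{(q,v,\mu):\ \mu=Av-\beta\operatorname{div}q,\quad \langle\mu,v\rangle=0\}.
$$

Two lemmas show that, for $x$ near $x^*$:

1. the new error $x^+-x^*$ lies in $T$;
2. $L_x$ is uniformly bounded below on $T$.

We first record the form of $H_*=H(x^*)$. Since $p^*=\nabla u^*/|\nabla u^*|_\epsilon$, its blocks are $I-p_i^*(p_i^*)^T$, with $|p_i^*|<1$. Hence $H_*$ is symmetric and positive definite. Put $L_*=F_1'(x^*)$. The maps $F_1'$ and $H$ are smooth, $H-H^T$ vanishes at $x^*$, and $\|P\|\le1$. Therefore (4) gives

$$
\|L_x-L_*\|=O(\|x-x^*\|)\qquad\text{as }x\to x^*. \tag{8}
$$

**Lemma 1** *If $x$ is sufficiently close to $x^*$ and $x^+$ satisfies (6)–(7), then $x^+-x^*\in T$.*

**Proof:** Subtracting $F_2(x^*)=0$ from (6) gives the linear condition in the definition of $T$.

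For the orthogonality, put $w^*=u^*-\lambda^*/c$, so that $u^*=\Pi w^*$ by (3). Take $x$ so close to $x^*$ that every strict inequality between a component $w_i^*$ and one of the bounds $l,h$ also holds for $w_i$. Then:

- for $i\in\mathcal A_l$ we have $w_i^*\le l$, so $u_i^*=l=u_i^+$;
- for $i\in\mathcal A_h$ we have $w_i^*\ge h$, so $u_i^*=h=u_i^+$;
- for $i\in\mathcal I$ we have $l\le w_i^*\le h$, so $u_i^*=w_i^*$ and $\lambda_i^*=0=\lambda_i^+$.

Thus every term of $\langle\lambda^+-\lambda^*,u^+-u^*\rangle$ is zero. $\square$

**Lemma 2** *There is a constant $\kappa>0$ such that, for all $x$ sufficiently close to $x^*$,*

$$
\|z\|\le2\kappa\,\|L_xz\|\qquad\text{for all }z\in T.
$$

**Proof:** Let $a>0$ be the smallest eigenvalue of $A$. The matrix $M=|\nabla u^*|_\epsilon^{-1}H_*$ is positive definite, since its blocks are positive multiples of those of $H_*$. For $z=(q,v,\mu)\in T$, put

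$$
r=|\nabla u^*|_\epsilon^{-1}L_*z=q-M\nabla v.
$$

Then

$$
0=\langle\mu,v\rangle=\langle Av,v\rangle+\beta\langle M\nabla v+r,\nabla v\rangle\ \ge\ a\|v\|^2-\beta\|\nabla\|\,\|r\|\,\|v\|.
$$

Hence $\|v\|\le a^{-1}\beta\|\nabla\|\,\|r\|$. It follows that $q=M\nabla v+r$ and $\mu=Av-\beta\operatorname{div}q$ are also bounded by fixed multiples of $\|r\|$. As $\|r\|\le\epsilon^{-1/2}\|L_*z\|$, there is a $\kappa>0$ with $\|z\|\le\kappa\|L_*z\|$ on $T$.

By (8), we have $\kappa\|L_x-L_*\|\le\frac12$ for $x$ near $x^*$. Then $\|z\|\le\kappa\|L_xz\|+\frac12\|z\|$, which is the assertion. $\square$

The convergence theorem follows directly.

**Theorem 1** *Assume (2) and let $c>0$. There are $\gamma,C>0$ such that, whenever $\|x^0-x^*\|\le\gamma$, the iteration (5)–(7) defines a unique sequence $\{x^k\}$. This sequence converges to $x^*$ and satisfies*

$$
\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2\qquad\text{for all }k\ge0.
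$$

*In particular, the iteration is locally superlinearly convergent.*

**Proof:** Let $x$ be close enough to $x^*$ for both lemmas to apply. Suppose that $z=(q,v,\mu)$ solves the homogeneous version of (5)–(7). Then $L_xz=0$, $\mu=Av-\beta\operatorname{div}q$, and $\mu_iv_i=0$ for every $i$. So $z\in T$, and Lemma 2 gives $z=0$. Since the system is square, $x^+$ exists and is unique.

By (5),

$$
L_x(x^+-x^*)=(L_x-L_*)(x-x^*)-\big[F_1(x)-L_*(x-x^*)\big].
$$

The first term is $O(\|x-x^*\|^2)$ by (8). So is the second, by Taylor's formula and $F_1(x^*)=0$. Lemmas 1 and 2 now give a constant $C$ such that, for all $x$ near $x^*$,

$$
\|x^+-x^*\|\le2\kappa\|L_x(x^+-x^*)\|\le C\|x-x^*\|^2. \tag{9}
$$

Choose $\gamma\le1/(2C)$ so small that all of this holds for $\|x-x^*\|\le\gamma$. In this ball each step at least halves the error. Hence the iterates remain in the ball, converge to $x^*$ and satisfy (9). $\square$

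This completes the proof of [7, Theorem 2].

We add a consequence for the BCGM algorithm of [7, Section 2.4], which differs slightly from (5)–(7). It computes the same $u^+$, from the system obtained by eliminating the other unknowns. It then recovers the dual variables without the symmetrization. That is, it forms $\hat x=(\hat p,u^+,\hat\lambda)$ from

$$
F_1'(x)(\hat x-x)=-F_1(x),\qquad P\hat\lambda=0,\qquad (I-P)F_2(\hat x)=0. \tag{10}
$$

Finally, it replaces $\hat p$ by $p+\tau(\hat p-p)$, where $\rho\in(0,1)$ is fixed and

$$
\tau=\min\Big\{1,\ \rho\sup\{t>0:\ |p_i+t(\hat p_i-p_i)|\le1\text{ for all }i\}\Big\}. \tag{11}
$$

The step size is printed in [7] without the cap at $1$. We include the cap, in keeping with the remark after Theorem 2 there that the line search plays no role near the solution.

**Corollary 1** *Under the assumptions of Theorem 1, the BCGM algorithm with exact linear solves and step size (11) converges locally quadratically to $x^*$.*

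**Proof:** Subtracting (5)–(7) from (10) gives

$$
\hat p-p^+=\tfrac12|\nabla u|_\epsilon^{-1}(H-H^T)\nabla P(u^+-u),\qquad 
\hat\lambda-\lambda^+=-\beta(I-P)\operatorname{div}(\hat p-p^+).
$$

Both $H-H^T$ and $u^+-u$ are $O(\|x-x^*\|)$. Together with (9), this yields $\|\hat x-x^*\|=O(\|x-x^*\|^2)$.

In particular, $p+\rho^{-1}(\hat p-p)\to p^*$ as $x\to x^*$. Since $|p_i^*|<1$ for all $i$, the value $t=1/\rho$ is admissible in (11) for $x$ near $x^*$. Thus $\tau=1$ and the next iterate is $\hat x$. We conclude as in the last paragraph of the proof of Theorem 1. $\square$

## 4 Conclusion

We have reproved the convergence theorem of [7] under its original assumptions, with a quadratic rate. The bounds enter the convergence argument only through the orthogonality in the definition of $T$. Pixels at which strict complementarity fails therefore need no separate treatment, and neither do an empty inactive set or the case $l=h$. The same inequality on $T$ gives both the solvability of each step and the error estimate. As in [7], the result is local and concerns a fixed $\epsilon>0$.
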